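# On the Least-Order Output Feedback Problem for Identical Copies of a Linear System

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider $d$ identical copies of a minimal, strictly proper plant with $n$ states, $m$ inputs, and $p$ outputs, controlled by one centralized output feedback. For $d\ge n^2$, the characteristic polynomials assignable by a real static gain form an affine space, and for rational data a gain can be found in randomized polynomial time. If the transfer matrix does not factor through a scalar rational function of degree two or more, the same holds for controllers of every order. In that case we also determine the least order which permits arbitrary pole assignment. For a generic plant with $mp\ge3$ this order is zero, however large $n$ is, and $6n-3$ copies suffice. Finally, for every plant we give a convex condition which is necessary and sufficient for some number of copies to be statically stabilizable.**

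***Index Terms*—Identical systems, least-order controllers, pole assignment, rank minimization problem, static output feedback.**

## I. Introduction

Much of the interest in rank minimization over a linear matrix inequality (LMI) comes from the question of how few states a controller can have. Let

$$\Sigma:\quad \dot x=Ax+Bu,\qquad y=Cx \tag{1}$$

be a real, controllable, and observable plant with $n\ge1$ states, $m$ inputs, $p$ outputs, and transfer matrix $G$. El Ghaoui and Gahinet [6] expressed the least order of a stabilizing controller through the minimal rank of a matrix subject to LMIs. Mesbahi and Papavassilopoulos [14] showed that trace minimization finds the minimal rank when the feasible set has a lattice-like property, and proposed this as a route to least-order synthesis. No efficient route is available for all plants unless P = NP, since pole assignment [8] and stabilization [1], [12] by static output feedback are NP-hard.

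In this paper, we pose the same problem for the plant

$$\Sigma^d:\quad (I_d\otimes A,\ I_d\otimes B,\ I_d\otimes C) \tag{2}$$

which consists of $d$ copies of $\Sigma$. The controller may feed the outputs of any copy to the inputs of any other.

The least element viewpoint of [14] suggests that nothing is gained in this way. The LMIs for $\Sigma^d$ are invariant under orthogonal mixing of the copies. A least element, or a unique trace minimizer, would therefore be a solution for $\Sigma$ repeated $d$ times. The solutions which break this symmetry turn out to be far better, and they can be found by linear algebra.

As an illustration, take a chain of $n\ge4$ integrators with three sensors,

$$G(s)=\big(s^{-1},\ s^{-(n-1)},\ s^{-n}\big)'. \tag{3}$$

Every controller which stabilizes one such chain has at least $n-3$ states. We shall see that the poles of $6n-3$ such chains can be assigned arbitrarily by a controller with no state at all.

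Earlier results do not cover this situation. Wang [18] proved that a generic plant is statically pole assignable when $mp>n$; see [16] for dynamic controllers. The dimensions of $\Sigma^d$ satisfy Wang's inequality for large $d$, but $\Sigma^d$ is not generic. Indeed, if $mp\le2$ and $n\ge3$, no number of copies is statically pole assignable. The theorem of Brasch and Pearson [3] does apply to $\Sigma^d$, but the order it provides does not decrease with $d$. In the study of formations [7], [9], the usual gains have the form $L\otimes K$, and the loop then decouples into single plants with complex gains.

Which polynomials, then, can be assigned to $\Sigma^d$? What is the least controller order that assigns all of them? When does a static gain stabilize $\Sigma^d$ for some $d$?

Call $\Sigma$ *primitive* if $s$ is a rational function of the entries of $G(s)$. In Section II, we show that for $d\ge n^2$ the assignable polynomials form an explicit affine space, provided that the controller is static or the plant is primitive. In Section III, we determine the least order for primitive plants and $d\ge n^2$. When this order is zero, we also show that a number of copies linear in $n$ suffices. Section IV answers the third question for every plant by a convex condition. Some remarks on what remains open conclude the paper.

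Several ideas come from elsewhere. The interconnection in Section II-A is a feedback version of the determinantal representations which Boralevi *et al.* [2] build from a product of two polynomial spaces. For $mp=2$ and complex gains, our problem is close to Dixon's theorem on plane curves [5]. The curve in Section III is that of Martin and Hermann [13], and the group in Section IV is its generalized Jacobian [15]. That matrix unknowns can be easier to handle than scalar ones is familiar from noncommutative rank [11].

We use the following notation. The transpose of $T$ is $T'$. The space of complex polynomials of degree at most $N$ is $\mathcal P_N$, and a member of degree $N-j$ has a zero of multiplicity $j$ at infinity. For spaces $\mathcal Y,\mathcal Z$ of rational functions, $\mathcal Y\mathcal Z$ is the span of the products of their members; powers are defined likewise. The Riemann sphere is $\mathbb P^1$. "Generic" means outside a proper algebraic subset. Controllers are real, linear, time-invariant, and proper.

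## II. The Pole Assignment Problem

For a complex $m\times p$ matrix $K$, let

$$\chi_K:=\det(sI-A-BKC),\qquad G_K:=C(sI-A-BKC)^{-1}B,$$

and let $\mathcal R\subseteq\mathcal P_n$ be the span of all the $\chi_K$. Two properties will be used throughout.

1) For generic real $K$, the zeros of $\chi_K$ are distinct and avoid any finite set given in advance [4]. In particular, the members of $\mathcal R$ have no common zero on $\mathbb P^1$.

2) For every $K$,
$$\mathcal R=\chi_K\cdot\operatorname{span}\{\text{minors of }G_K\}, \tag{4}$$
where the empty minor $1$ is included. To see this, expand $\chi_{K+L}=\chi_K\det(I-LG_K)$ by the Cauchy–Binet formula, and note that the minors of $L$ are linearly independent functions of $L$.

A controller of order $k$ for $\Sigma^d$ is a static gain for $\operatorname{diag}(G,\dots,G,s^{-1}I_k)$. A nonzero minor of a block diagonal matrix is, up to sign, a product of minors of the blocks. By (4), every closed-loop characteristic polynomial therefore lies in

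$$\mathcal M_d:=\mathcal R^d\,\mathcal P_k\subseteq\mathcal P_{nd+k}. \tag{5}$$

Our aim is the converse.

For $k=0$, it suffices to study primitive plants. By Lüroth's theorem, the entries of $G$ generate a field $\mathbb R(r)$. After a Möbius transformation, $r=r_1/r_0$, where $r_0,r_1$ are coprime, $r_1$ is monic, and $\deg r_1>\deg r_0$. Then $G=\tilde G\circ r$, where $\tilde G$ is the transfer matrix of a primitive plant $\tilde\Sigma$ of some order $\tilde n$. Moreover, $G_K=\tilde G_K\circ r$ and

$$\chi_K=r_0^{\tilde n}\,\tilde\chi_K(r). \tag{6}$$

Indeed, as $K$ varies, the two sides of (6) are families of monic polynomials with the same ratios, and neither family has a common zero. In particular, $\tilde n\le n$.

### A. Which Polynomials Do Two Cascades Assign?

*Definition II.1:* A *channel* is a copy of $\Sigma$ with input $u=Ky+bv$ and output $c'y+\delta v$, where $v$ is a scalar signal. Its transfer function is
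$$g=c'G_Kb+\delta=\nu/\chi,\qquad\chi:=\chi_K,$$
and its *pencil* is $\operatorname{span}\{\chi,\nu\}\subseteq\mathcal R$.

*Definition II.2:* The *cascade space* of length zero is $\mathcal P_k$. If $\mathcal E$ is a cascade space of length $a$, $z\in\mathcal E$, and $(\chi,\nu)$ belongs to a channel, then
$$\chi\mathcal E+\mathbb C\,z\nu \tag{7}$$
is a cascade space of length $a+1$.

A cascade space of length $a$ is contained in $\mathcal M_a$. Its *parameters* are the data $(K,b,c,\delta)$ of its channels and the coefficients of each $z$ in the spanning list produced by the recursion. They may be complex unless stated otherwise.

*Lemma II.1:* Let $\mathcal E$ be a cascade space of length $a$ and $\mathcal Q$ the pencil of a channel, all with real parameters. Let $d=a+t$. Then every real monic $f\in\mathcal Q^t\mathcal E$ of degree $nd+k$ is assigned to $\Sigma^d$ by a controller of order $k$.

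*Proof:* Let a scalar signal $v$ drive a chain of $k$ integrators. The constant linear combinations of $v$ and the integrator states are the signals $(w/s^k)v$, with $w\in\mathcal P_k$ real.

Suppose that the available signals are $(w/w_*)v$, where $w$ ranges over the real members of a cascade space containing $w_*$. Drive a new channel by $(z/w_*)v$. The available signals then have denominator $\chi w_*$ and numerators in (7). After $a$ steps we reach $\mathcal E$, and $w_*$ is the characteristic polynomial of the system built so far.

Next connect in series $t$ channels with pencil $\mathcal Q=\operatorname{span}\{\chi,\nu\}$. At each of the $t+1$ junctions, including the two ends, add a signal $(w_i/w_*)v$ with $w_i\in\mathcal E$. The final output is

$$\eta=\frac{\sum_{i=0}^t\nu^i\chi^{t-i}w_i}{f_0}\,v,\qquad f_0:=\chi^tw_*. \tag{8}$$

The state matrix of the whole system is block triangular, with characteristic polynomial $f_0\in\mathcal Q^t\mathcal E$.

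Choose real $w_i$ so that the numerator in (8) is $f-f_0$. The transfer function is then strictly proper, so $\eta$ is a constant combination of plant outputs and integrator states alone. Setting $v=-\eta$ gives a controller of order $k$. The closed-loop polynomial is $f_0\,(1+(f-f_0)/f_0)=f$. □

Once the cascades are fixed, the synthesis is thus a system of linear equations in the $w_i$.

### B. Finding Cascades That Assign Every Possible Polynomial

Let $\chi$ have degree $n$ and simple zeros. We say that a space of polynomials *interpolates at* $\chi$ if its members take arbitrary values at these zeros.

*Lemma II.2:* Let $\mathcal Y\subseteq\mathcal P_N$, and let $\mathcal Z\subseteq\mathcal P_{N+n}$ interpolate at $\chi$. Then multiplication by $\chi$ maps $\mathcal P_N/\mathcal Y$ onto $\mathcal P_{N+n}/(\chi\mathcal Y+\mathcal Z)$. Hence
$$\operatorname{codim}(\chi\mathcal Y+\mathcal Z)\le\operatorname{codim}\mathcal Y,$$
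with strict inequality if $\mathcal Z$ contains $\chi f$ for some polynomial $f\notin\mathcal Y$.

*Proof:* Every member of $\mathcal P_{N+n}$ differs from a member of $\mathcal Z$ by a multiple of $\chi$. A polynomial $f$ as described gives a nonzero element of the kernel. □

Below, the codimension of a subspace of $\mathcal M_j$ is taken in $\mathcal P_{nj+k}$.

*Lemma II.3:* Let $\Sigma$ be primitive. For every $d\ge n^2$, there are a cascade space $\mathcal E$ of some length $a\le d$ and a channel pencil $\mathcal Q$ such that $\mathcal Q^{d-a}\mathcal E=\mathcal M_d$. The codimension of $\mathcal M_d$ has the same value $\gamma\le n^2-n$ for all these $d$.

*Proof:* We proceed in four steps.

*Step 1: Choice of the gains.* Since $\Sigma$ is primitive, $G$ is injective outside a finite set containing its poles. Choose real $K_1,K_2,K_3$ so that the $3n$ zeros of the polynomials $\chi_i:=\chi_{K_i}$ are distinct and lie outside this set.

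By (4) with $K=0$, for any two of these zeros some member of $\mathcal R$ vanishes at the first but not at the second. Taking products, $\mathcal R^j$ interpolates at each $\chi_i$ when $j\ge n$. By (4) with $K=K_3$, it also follows that $G_{K_3}$ takes distinct values at the $2n$ zeros of $\chi_1\chi_2$.

For generic $b,c$, the function
$$h:=c'G_{K_3}b=\nu_3/\chi_3$$
therefore takes distinct values at these $2n$ points. Also $\nu_3$ and $\chi_3$ are coprime, because minimality makes each zero of $\chi_3$ a pole of $G_{K_3}$. Let $\mathcal Q:=\operatorname{span}\{\chi_3,\nu_3\}$. Then $\mathcal Q^n$ interpolates at $\chi_1$ and at $\chi_2$.

By Lemma II.2, $\operatorname{codim}\mathcal M_j$ is nonincreasing for $j\ge n$. Let $\gamma$ be its limit. For large $j$, the same lemma gives

$$\chi_i\mathcal M_j+\mathcal Z=\mathcal M_{j+1} \tag{9}$$

whenever $\mathcal Z\subseteq\mathcal M_{j+1}$ interpolates at $\chi_i$. In particular,

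$$\mathcal Q\mathcal M_j=\mathcal M_{j+1}\quad\text{for large }j. \tag{10}$$

*Step 2: The first cascade.* Call an extension (7) *admissible* if its channel has gain $K_i$, with $i\in\{1,2\}$, and $z\nu$ vanishes at no zero of $\chi_i$. Every space $\mathcal E$ obtained from $\mathcal P_k$ by $a$ admissible extensions satisfies

$$\mathcal E\mathcal R^j=\mathcal M_{a+j}\quad\text{for large }j. \tag{11}$$

This is clear for $a=0$, and it is preserved by (9) with $\mathcal Z=z\nu\mathcal R^j$. By (11), the members of $\mathcal E$ have no common zero. Thus, for either $i$, a generic choice of $(z,b,c,\delta)$ is admissible.

For $i=1,2$, define

$$\omega_i:=\prod_{\chi_i(\lambda)=0}\big(\nu_3-h(\lambda)\chi_3\big)\in\mathcal Q^n,$$

which is divisible by $\chi_i$. An admissible extension replaces $\mathcal Q^n\mathcal E$ by $\chi_i\mathcal Q^n\mathcal E+z\nu\mathcal Q^n$. By Lemma II.2, the codimension strictly decreases if $z\nu\omega_i/\chi_i\notin\mathcal Q^n\mathcal E$.

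Start from $\mathcal P_k$, and make admissible extensions which decrease this codimension for as long as one exists. Initially $\dim\mathcal Q^n\mathcal P_k\ge n+k+1$, so the codimension is at most $n^2-n$. We stop at a space $\mathcal E$ of length $a$ with

$$\operatorname{codim}\mathcal Q^n\mathcal E\le n^2-n-a. \tag{12}$$

At this point $z\nu\omega_i/\chi_i\in\mathcal Q^n\mathcal E$ for all admissible choices, and hence, by density, for all choices. Therefore

$$\omega_i\,g\,\mathcal E\subseteq\mathcal Q^n\mathcal E\qquad(i=1,2) \tag{13}$$

for $g=1$ and for every entry $g$ of $G_{K_i}$.

*Step 3: A long second cascade suffices.* Fix $j$ so large that (11) holds and (10) holds from the index $a+j$ on. By (4), the members of $\chi_i^{-j}\mathcal R^j$ are polynomials in the entries of $G_{K_i}$, of degree at most some $l\ge1$. Applying (13) $l$ times and using (11), we obtain

$$\omega_i^l\,\chi_i^{-j}\mathcal M_{a+j}\subseteq\mathcal Q^{nl}\mathcal E.$$

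Multiply by $\mathcal Q^j$. Since $\mathcal Q^j\mathcal M_{a+j}=\mathcal M_{a+2j}\supseteq\chi_i^j\mathcal M_{a+j}$, it follows that

$$\omega_i^l\mathcal M_{a+j}\subseteq\mathcal Q^{nl+j}\mathcal E\qquad(i=1,2). \tag{14}$$

As binary forms in $(\chi_3,\nu_3)$, $\omega_1$ and $\omega_2$ are coprime. Hence $\omega_1^l\mathcal Q^e+\omega_2^l\mathcal Q^e=\mathcal Q^{nl+e}$ for $e\ge nl-1$. Together with (10) and (14), this gives

$$\mathcal Q^t\mathcal E=\mathcal M_{a+t}\quad\text{for large }t. \tag{15}$$

*Step 4: The length of the second cascade.* Let $\mathcal Y_t:=\mathcal Q^t\mathcal E$ have codimension $\kappa_t$. Multiplication by $\nu_3$ maps $\mathcal Y_t/\chi_3\mathcal Y_{t-1}$ onto $\mathcal Y_{t+1}/\chi_3\mathcal Y_t$. Hence the integers
$$\kappa_t-\kappa_{t+1}=\dim\mathcal Y_{t+1}-\dim\mathcal Y_t-n$$
are nonincreasing in $t$. By (15), $\kappa_t$ is eventually equal to $\gamma$. It therefore decreases strictly until it reaches $\gamma$.

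By (12), $\kappa_t=\gamma$ for all $t\ge n^2-a$. For $d\ge n^2$, we thus have
$$\gamma\le\operatorname{codim}\mathcal M_d\le\kappa_{d-a}=\gamma,$$
and so $\mathcal Y_{d-a}=\mathcal M_d$. □

We can now state the main result.

*Theorem II.4:* Let $d\ge n^2$, and suppose that $k=0$ or that $\Sigma$ is primitive. A real monic polynomial $f$ of degree $nd+k$ is assigned to $\Sigma^d$ by a controller of order $k$ if and only if

$$f\in\mathcal R^d\,\mathcal P_k. \tag{16}$$

For rational data, (16) can be tested in deterministic polynomial time. When it holds, a rational controller can be found by a randomized algorithm in expected polynomial time. Both bounds are polynomial in $d$, $k$, and the length of the data.

*Proof:* Necessity is (5). For primitive $\Sigma$, Lemma II.3 provides complex parameters with $\mathcal Q^{d-a}\mathcal E=\mathcal M_d$. If $k=0$, apply the lemma to $\tilde\Sigma$ and substitute $r(s)$ for its variable. By (6), the same parameters work for $\Sigma$.

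The coefficients of the spanning list of $\mathcal Q^{d-a}\mathcal E$ are polynomials of degree at most $d(n+2)$ in the parameters. Thus a minor of order $\dim\mathcal M_d$ of their coefficient matrix is a nonzero polynomial of degree at most
$$D:=d(n+2)(nd+k+1).$$
If the parameters are drawn independently and uniformly from $\{1,\dots,2D\}$, this minor is nonzero with probability at least $1/2$ [17]. In particular, real parameters exist, and Lemma II.1 proves sufficiency.

To compute $\mathcal R$, let $p_I$ run over the minors of $G$ multiplied by $\chi_0=\det(sI-A)$. The Cauchy–Binet formula gives
$$\chi_0(s)\chi_0(t)\det\big(I+G(s)'G(t)\big)=\sum_Ip_I(s)p_I(t).$$
The coefficient matrix of the left side can be computed by interpolation. Since the $p_I$ are real, its column space is $\mathcal R$.

Bases of $\mathcal M_1,\dots,\mathcal M_d$ are then selected successively from products of basis elements, which decides (16). To find a controller, draw parameters for each $a\le d$ until the dimension of $\mathcal M_d$ is reached, and solve the linear equations of Lemma II.1. □

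## III. Least-Order Output Feedback Problem

We say that $\Sigma^d$ is *pole assignable with order $k$* if every real monic polynomial of degree $nd+k$ can be assigned by a controller of order $k$.

A basis of $\mathcal R$ defines a finite map $\pi$ from $\mathbb P^1$ to a projective space. This is the Hermann–Martin curve of $\Sigma$ in Plücker coordinates. The standard facts on sheaves used below can be found in [10].

*Definition III.1:* For $\lambda\in\mathbb P^1$, let $\mu(\lambda)$ be the number of common zeros, counted with multiplicity, of the members of $\mathcal R$ which vanish at $\lambda$. The *valence* of $\Sigma$ is $\mu:=\max_\lambda\mu(\lambda)$.

These common zeros form the fiber of $\pi$ through $\lambda$. If $\lambda$ is not a pole of $G$, then $\mu(\lambda)$ is simply the number of solutions of the matrix equation $G(s)=G(\lambda)$ on $\mathbb P^1$, with multiplicity. By (6), $\mu(\lambda)\ge\deg r$. Hence a plant is primitive if $\mu(\lambda)=1$ for some $\lambda$.

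### A. What is the Least Order?

*Theorem III.1:* If $\Sigma^d$ is pole assignable with order $k$ for some $d\ge1$, then $k\ge\mu-1$. Conversely, if $\Sigma$ is primitive, $d\ge n^2$, and $k\ge\mu-1$, then $\Sigma^d$ is pole assignable with order $k$.

*Proof:* Let $\zeta$ be a fiber of $\pi$ of degree $\mu$. The restriction of $\mathcal R$ to $\zeta$ is one-dimensional, so that of $\mathcal R^d\mathcal P_k$ has dimension at most $k+1$. The restriction of $\mathcal P_{nd+k}$ has dimension $\mu$. In view of (5), the first assertion follows.

If $k\ge\mu-1$, Hermite interpolation shows that $\mathcal P_k$ restricts onto every fiber of $\pi$. By Nakayama's lemma, it generates the sheaf $\pi_*\mathcal O(k)$. By Serre's vanishing theorem, $\mathcal R^d\mathcal P_k=\mathcal P_{nd+k}$ for large $d$. Thus $\gamma=0$ in Lemma II.3, the equality holds for all $d\ge n^2$, and Theorem II.4 applies. □

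For a primitive plant and $d\ge n^2$, the least order is therefore $\mu-1$. It can be computed in polynomial time from the dimensions of the spaces (5).

### B. Using a Linear Number of Copies

*Theorem III.2:* If $\mu=1$, then $\Sigma^d$ is pole assignable by a static gain for every $d\ge6n-3$.

*Proof:* By Theorem III.1, we may assume that $n\ge3$. As in the proof of Theorem II.4, it suffices to find complex parameters for which $\mathcal Q^t\mathcal E=\mathcal P_{nd}$, where $\mathcal E$ has length $d-t$.

*Step 1: Choice of three channels.* Say that a rational function *embeds* a divisor on $\mathbb P^1$ if it is nonconstant on each subdivisor of degree two. That is, it separates the points of the divisor and is unramified at the multiple ones.

Given finitely many divisors, there is a channel whose transfer function has degree $n$ and embeds all of them. Indeed, choose $K$ so that $\chi_K$ has simple zeros off these divisors. By (4) and $\mu=1$, $G_K$ is nonconstant on each subdivisor of degree two. A generic pair $b,c$ then has the required properties.

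Fix a channel with transfer function $h$ of degree $n$ and pencil $\mathcal Q$. Choose a channel $g_1$ of degree $n$ which embeds a fiber of $h$ consisting of distinct points. It then embeds all fibers of $h$ outside a finite collection $Z_1$. Choose $g_2$ in the same way, requiring also that it embed the fibers in $Z_1$. Its exceptional collection $Z_2$ is disjoint from $Z_1$.

Replacing $K$ by $K+\tau bc'$ changes $g=c'G_Kb$ into $g/(1-\tau g)$. We can also scale $c$ and vary $\delta$. We may therefore replace $g_1,g_2$ by $\sigma_1\circ g_1,\sigma_2\circ g_2$ for generic Möbius transformations $\sigma_1,\sigma_2$. After doing so, write $g_i=\nu_i/\chi_i$ and $g:=g_1g_2$. We claim the following.

a) The $4n$ zeros and poles of $g_1,g_2$ are simple and lie in distinct fibers of $h$, none of which is in $Z_1\cup Z_2$. In particular, $g$ has degree $2n$.

b) The function $g$ is nonconstant on every divisor $\zeta$ of degree three contained in a fiber of $h$.

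Claim a) holds because each map $(g_i,h)$ is birational onto its image, and the zeros and poles are generic fibers of $g_i$.

For b), a constant value $0$ or $\infty$ is excluded by a). Fix $\zeta$. One of the two functions embeds it, say $g_1$. A Möbius transformation is determined by its restriction to a divisor of degree three. Hence $\sigma_2$ and the constant value of $g$ on $\zeta$ determine $\sigma_1$, and the bad pairs for this $\zeta$ have dimension at most four. The divisors $\zeta$ form a one-dimensional family, while all pairs $(\sigma_1,\sigma_2)$ form a six-dimensional one. This proves b).

Define
$$\mathcal U:=\operatorname{span}\{\chi_1\chi_2,\ \nu_1\nu_2\},\qquad\mathcal V:=\mathcal U+\mathbb C\,\nu_1\chi_2.$$
Connecting the channels $g_1,g_2$ alternately in series shows that $\mathcal V\mathcal U^j$ is a cascade space of length $2j+2$.

The space $\mathcal V$ restricts onto every divisor of degree at most two in a fiber of $h$. To see this, write
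$$\mathcal V=\chi_2\operatorname{span}\{\chi_1,\nu_1\}+\nu_1\operatorname{span}\{\chi_2,\nu_2\}.$$
By a), either $g_1$ embeds the fiber and $\chi_2$ has no zero on it, or $g_2$ embeds it and $\nu_1$ has no zero on it.

*Step 2: The products fill the whole space.* Let $\psi:=(g,h):\mathbb P^1\to\mathbb P^1\times\mathbb P^1$. Its fibers have degree at most two by b), and the fiber through a zero of $g$ has degree one by a). Thus $\psi$ is birational onto an irreducible curve $\Gamma=\{F=0\}$ of bidegree $(n,2n)$.

By Step 1 and Nakayama's lemma, $\mathcal V$ generates the sheaf $\mathcal F:=\psi_*\mathcal O(2n)$. The subspace $\mathcal U$ generates $\mathcal O_\Gamma(1,0)$. The quotient $\mathcal F/\mathcal O_\Gamma(1,0)$ is therefore generated by $\nu_1\chi_2$, and is isomorphic to $\mathcal O_W$ for a finite subscheme $W\subset\Gamma$. The length of $W$ is the arithmetic genus of $\Gamma$, namely $(n-1)(2n-1)$.

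This length is less than $2n^2$, so a nonzero form $H$ of bidegree $(n-1,2n-1)$ vanishes on $W$. The forms $F,H$ are coprime, and their ideal sheaf $\mathcal I$ has the resolution

$$0\to\mathcal O(j-2n+1,\,t-4n+1)\to\mathcal O(j-n,\,t-2n)\oplus\mathcal O(j-n+1,\,t-2n+1)\to\mathcal I(j,t)\to0.$$

Take $j=2n-2$ and $t\ge2n-1$. The first sheaf has no cohomology, since its first degree is $-1$. The middle sheaves have no first cohomology, since all their degrees are at least $-1$. Hence $H^1(\mathcal I(j,t))=0$. The forms of bidegree $(j,t)$ therefore restrict onto the finite scheme $\{F=H=0\}$, and so onto $W$.

Consequently, each section of $\mathcal F(j,t)$ is the sum of a member of $\nu_1\chi_2\,\mathcal U^j\mathcal Q^t$ and a section of $\mathcal O_\Gamma(j+1,t)$. The latter belongs to $\mathcal U^{j+1}\mathcal Q^t$, because $H^1(\mathcal O(j+1-n,t-2n))=0$. We conclude that
$$\mathcal Q^t\,\mathcal V\mathcal U^j=H^0(\mathcal F(j,t))=\mathcal P_{nd},\qquad d=4n-2+t.$$
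This covers every $d\ge6n-3$. □

*Corollary III.3:* Let $mp\ge3$. For every $n$, a generic plant has the property that $\Sigma^d$ is pole assignable by a static gain for all $d\ge6n-3$.

*Proof:* By the proof of Theorem III.1, $\mu=1$ is equivalent to $\mathcal R^{n^2}=\mathcal P_{n^3}$. This is a Zariski open condition, so one example suffices.

The case $n=1$ is immediate. For $n\ge2$, take (3), its transpose, or $\operatorname{diag}(s^{-1},s^{-(n-1)})$, padded with zeros. In each case

$$\mathcal R=\operatorname{span}\{1,\ s,\ s^{n-1},\ s^n\}. \tag{17}$$

For finite $\lambda$, the members $s-\lambda$ and $s^{n-1}(s-\lambda)$ have only the simple common zero $\lambda$. At infinity, use $1$ and $s^{n-1}$. Hence $\mu=1$. □

The linear growth in $n$ cannot be avoided. Counting parameters shows that static pole assignment requires $d\ge n/(mp)$.

For the plant (3), more can be said, since a monic real Hurwitz polynomial has positive coefficients. By (17), the coefficient of $s^{d+k+1}$ vanishes on $\mathcal R^d\mathcal P_k$ unless $d+k\ge n-2$. Thus one copy needs order at least $n-3$ to be stabilized, and a static gain needs at least $n-2$ copies.

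The condition $mp\ge3$ is also sharp for $n\ge3$. If $mp\le2$, then $\pi$ maps into a plane, and a plane contains no smooth rational curve of degree $n$. Hence $\mu\ge2$. A generic plant with $mp=2$ gives a generic plane projection of the rational normal curve, which is birational and has only nodes [10, Sec. IV.3]. In that case $\mu=2$, and exactly one controller state is needed for $d\ge n^2$.

## IV. Static Stabilization Problem

Static stabilization may be possible even when $\mu>1$. With the notation of (6), a gain stabilizes $\Sigma^d$ if and only if it places the poles of $\tilde\Sigma^d$ in

$$\Omega:=\{\rho\in\mathbb C:\ r_1-\rho r_0\text{ is Hurwitz}\}. \tag{18}$$

This set is open and symmetric about the real axis; it is the stability region used in [9]. If it is empty, no number of copies can be stabilized. It remains to decide when the poles of copies of a *primitive* plant can be placed in a given nonempty, open, symmetric set.

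Let $\Sigma$ be primitive and $k=0$. Take $K:=K_1$ and $\chi:=\chi_1$ from the proof of Lemma II.3, and define

$$\mathcal A:=\bigcup_d\chi^{-d}\mathcal R^d\ \subseteq\ \mathcal B:=\bigcup_d\chi^{-d}\mathcal P_{nd}.$$

By (4), $\mathcal A$ is the algebra generated by the entries of $G_K$. The algebra $\mathcal B$ consists of all proper rational functions whose poles are zeros of $\chi$.

By Lemmas II.2 and II.3, multiplication by $\chi$ is a bijection between successive quotients $\mathcal P_{nd}/\mathcal R^d$ for $d\ge n^2$. Hence $\dim\mathcal B/\mathcal A=\gamma\le n^2-n$, and

$$\mathcal R^d=\{f\in\mathcal P_{nd}:\ f/\chi^d\in\mathcal A\}\qquad(d\ge n^2). \tag{19}$$

Let $\mathfrak c$ be the annihilator of the $\mathcal A$-module $\mathcal B/\mathcal A$. It is an ideal of $\mathcal B$ contained in $\mathcal A$, and it is nonzero because $\mathcal B/\mathcal A$ is finite-dimensional. Thus $\mathfrak c$ consists of the functions vanishing to prescribed orders on a finite set $S\subset\mathbb P^1$, disjoint from the zeros of $\chi$. Every linear functional on $\mathcal B$ which vanishes on $\mathcal A$ therefore has the form

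$$L(\varphi)=\sum_{\alpha\in S}\sum_jc_{\alpha j}\,\varphi^{(j)}(\alpha), \tag{20}$$

where derivatives at infinity are taken with respect to $1/s$.

*Definition IV.1:* Let $\mathcal L$ be the real vector space of functionals (20) which vanish on $\mathcal A$ and have all $c_{\alpha0}$ real. For $L\in\mathcal L$ and $\lambda\in\mathbb C\setminus S$, define

$$u_L(\lambda):=\operatorname{Re}L\!\left(\log\frac{(s-\lambda)^n}{\chi(s)}\right). \tag{21}$$

The logarithm is needed only near $S$, and the choice of its branches does not affect (21). The function $u_L$ is harmonic in $\lambda$ and linear in $L$.

For example, a coincidence $G_K(\alpha)=G_K(\beta)$ at two finite points gives
$$u_L(\lambda)=n\log\left|\frac{\alpha-\lambda}{\beta-\lambda}\right|-\log\left|\frac{\chi(\alpha)}{\chi(\beta)}\right|.$$
We shall see that each $u_L$ sums to zero over the closed-loop poles whenever these avoid $S$, and that such identities are the only obstruction.

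*Theorem IV.1:* Let $\Sigma$ be primitive, and let $\Omega\subseteq\mathbb C$ be nonempty, open, and symmetric about the real axis. The following are equivalent.

1) For some $d$, a static gain places all poles of $\Sigma^d$ in $\Omega$.

2) Such a gain exists for every sufficiently large even $d$.

3) The only $L\in\mathcal L$ with $u_L\ge0$ on $\Omega\setminus S$ is $L=0$.

*Proof:* If $\gamma=0$, all three statements hold by Theorem II.4. Assume that $\gamma>0$, and consider the quotient of unit groups
$$J:=(\mathcal B/\mathfrak c)^\times/(\mathcal A/\mathfrak c)^\times.$$
This is a connected abelian Lie group, so $J\cong\mathbb T\times\mathbb R^q$ for a compact torus $\mathbb T$.

The exponential map of each of the two finite-dimensional algebras is onto its unit group. On $\mathcal B/\mathfrak c$, its kernel is generated by $2\pi i$ times the idempotents of the points of $S$. The continuous homomorphisms $J\to\mathbb R$ are therefore precisely the maps $\varphi\mapsto\operatorname{Re}L(\log\varphi)$ with $L\in\mathcal L$.

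Let $\phi(\lambda)\in J$ be the class of $(s-\lambda)^n/\chi$, and put
$$\Phi_N:=\{\phi(\lambda_1)\cdots\phi(\lambda_N):\ \lambda_i\in\Omega\setminus S\}.$$

We first note that $\Phi_N$ has nonempty interior for large $N$. The polynomials $f$ of degree $N$ with zeros in $\Omega\setminus S$ form an open subset of $\mathcal P_N$. If $\lambda_0$ is a zero of $\chi$, the linear map $f\mapsto f/(s-\lambda_0)^N$ is onto $\mathcal B/\mathfrak c$ by Hermite interpolation. Taking $n$th powers, multiplying by the fixed unit $(s-\lambda_0)^{nN}/\chi^N$, and passing to $J$ are open maps on units. The resulting image is $\Phi_N$.

*1) implies 3).* Let $f\in\mathcal R^d$ be monic of degree $nd$, with zeros $\lambda_i\in\Omega$. After adding a small multiple of $\chi^d$ and normalizing, we may assume that no $\lambda_i$ lies in $S$. The product of the $\phi(\lambda_i)$ is the class of $(f/\chi^d)^n$, which is the identity of $J$. Thus

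$$\sum_{i=1}^{nd}u_L(\lambda_i)=0\qquad(L\in\mathcal L). \tag{22}$$

If $u_L\ge0$ on $\Omega\setminus S$, it attains its minimum at $\lambda_1$. Being harmonic on the connected set $\mathbb C\setminus S$, it vanishes identically. The associated homomorphism then vanishes on $\Phi_N$, which has nonempty interior. Hence $L=0$.

*3) implies 2).* Denote the projection $J\to\mathbb R^q$ by $\theta$. By 3), the vectors $\theta(\phi(\lambda))$, $\lambda\in\Omega\setminus S$, lie in no closed half-space through the origin. The convex cone they generate is therefore $\mathbb R^q$.

Choose an interior point $x$ of some $\Phi_N$, and write
$$-\theta(x)=\sum_it_i\,\theta(\phi(\lambda_i)),\qquad t_i\ge0.$$
By moving $x$ slightly, we may take $t_i=l_i/l$ with integers $l_i\ge0$ and $l\ge1$. Then $x^l\prod_i\phi(\lambda_i)^{l_i}$ belongs to $\mathbb T$ and is interior to some $\Phi_{N_1}$. Points of finite order are dense in $\mathbb T$, so one of them is interior to $\Phi_{N_1}$. Taking a power, some $\Phi_{N_2}$ contains a neighborhood $U$ of the identity.

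Fix $\lambda\in\Omega\setminus S$. Since $J$ is connected, for all large $j$ the set $U^j\subseteq\Phi_{jN_2}$ contains the elements $\phi(\lambda)^{-i}$, $0\le i<N_2$. Hence the identity belongs to $\Phi_N$ for all large $N$.

By (19), for each such $N\ge n^2$ there is a polynomial
$$f=\prod_{i=1}^N(s-\lambda_i)^n\in\mathcal R^N,\qquad\lambda_i\in\Omega.$$
Let $\bar f$ have the conjugate coefficients. Then $f\bar f\in\mathcal R^{2N}$ is real and monic, with zeros in $\Omega$. Theorem II.4 assigns it to $\Sigma^{2N}$.

Finally, 2) clearly implies 1). □

Condition 3) concerns a semi-infinite system of linear inequalities in fewer than $2n^2$ real unknowns. It involves neither a rank constraint nor the number of copies. In the following case it can be solved in closed form.

*Corollary IV.2:* Suppose that $\mu(\lambda)=1$ for every finite $\lambda$. Then some number of copies of $\Sigma$ can be stabilized by a static gain if and only if

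$$CB\ne0\quad\text{or}\quad\operatorname{trace}A<0. \tag{23}$$

*Proof:* The plant is primitive. By Nakayama's lemma, $\pi$ is an isomorphism onto its image away from infinity, so $S\subseteq\{\infty\}$. Since $L(1)=0$, a nonzero $L\in\mathcal L$ has order $j\ge1$. Expanding $\log(1-\lambda/s)$ shows that $u_L$ is the real part of a polynomial in $\lambda$ of degree $j$. If $j\ge2$, it takes negative values in the left half-plane.

If $j=1$, then $L$ is a multiple $c\ne0$ of the functional which extracts the coefficient of $1/s$. This functional vanishes on $\mathcal A$ exactly when $CB=0$. In that case
$$u_L(\lambda)=\operatorname{Re}\big[c\,(\operatorname{trace}A-n\lambda)\big].$$
This is nonnegative on the open left half-plane if and only if $c$ is real and positive and $\operatorname{trace}A\ge0$. Theorem IV.1 completes the proof. □

## V. Concluding Remarks

We have shown that static pole assignment, which is NP-hard for one plant, becomes a linear problem for $n^2$ or more identical copies. For primitive plants, the least order permitting arbitrary pole assignment is then the valence minus one. In terms of the rank minimization problem of [6] and [14], the LMIs for $d\ge6n-3$ copies of a generic plant with $mp\ge3$ have a solution of rank $nd$, the smallest value their form allows.

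These results rely on a controller that couples the copies, and they give no algorithm for a single plant. We have not optimized the size of the gains or the tolerance to differences between the copies. Theorem IV.1 gives no bound on the number of copies, and we do not claim that its convex condition can be decided exactly in polynomial time. We also leave open whether Theorem II.4 holds for dynamic controllers of nonprimitive plants, and whether its bound $n^2$ can be replaced by $O(n)$ for all plants.
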